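# Tracing Large Leaks of Independent Records: A Log-Sobolev Law for Data Markets with Anonymous Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fines for misusing purchased data work only if the seller can tell which buyer is responsible. We show that, for independent records with known distributions, she can do so from the outcome of any attack that carries enough information about the data. She withholds from each buyer a random set of records of expected density at most $\delta$, and accuses each innocent buyer with probability at most $\beta$. A coalition of $c$ buyers is then unlikely to leak more than $O(\Lambda c^2\log(c/\beta)/\delta)$ nats without a member being accused. Here $\Lambda$ is the log-Sobolev constant of a finite-valued record. The bound depends on neither the form of the attack nor the number $n$ of records. Its leading constant is $2$. Against buyers who see their copies, this constant is optimal among data-independent withholding schemes when $\delta$ is small, $c$ and $n$ are large, and $\log(1/\beta)\gg c\log c$. If one record changes the harm of an attack by at most one, the untraced harm is $O(c\sqrt{n\log(c/\beta)/\delta})$. A price floor and a fine then make every attack unprofitable, even under fake identities.

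## 1 Introduction

A firm that sells access to personal data has two ways to protect its data subjects. It can add noise to what it sells, and it can make buyers liable for misuse. Naghizadeh and Sinha (2018) combined the two in a contract design problem with honest and adversarial buyers, and measured the seller's loss by the *Price of Adversary* ($PoAdv$). Their fines rest on two assumptions: that the seller can track an attack to the responsible buyer, and that an adversary makes only one purchase.

Both assumptions are hard to enforce. What the seller observes may be a list of guessed attributes, a targeted campaign, or a trained model. Any buyer could have produced it, and it need not resemble the data that was sold. The adversary may also have pooled many accounts to remove individual marks. Collusion-resistant fingerprinting (Boneh and Shaw 1998; Tardos 2008) addresses pooling, but its guarantees apply when the coalition outputs a forged *copy*. A privacy attacker has no reason to do so.

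In this paper, we ask how much a coalition can do with purchased data before it gives itself away. We place no constraint on the form of its output, and measure only the information that the output carries about the database. We assume throughout that the records are independent given the adversary's side information, and that the seller knows their distributions.

**Technical contributions:** (1) We give one rule for withholding records under which every sufficiently informative attack is traced, for all coalition sizes at once. For finite-valued records and large $c$, the threshold is about $2\Lambda c^2\log(c^2/\beta)/\delta$ nats (Theorem 1). (2) We show that the constant $2\Lambda$ is exact for data-independent withholding when buyers see their copies, $c$ and $n$ are large, and $\delta$ and $\beta$ are small (Theorem 2). The log-Sobolev constant thus determines the capacity for anonymous leakage in this regime. (3) For harms with bounded differences, we bound the untraced harm by $O(\sqrt{n\log(c/\beta)/\delta})$ per account (Theorem 3). For small $\beta$ and $\delta$, no release of sufficiently many counting queries with comparable accuracy improves this order (Theorem 4). (4) For such harms, we bound $PoAdv$ without either of the two assumptions above (Theorem 5). Proofs that are only sketched in the text are given in full in the appendix.

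## 2 Background

**Fingerprinting codes**: Tardos's code draws a secret bias for each position of a document, and then draws each user's mark with that bias. Users whose marks correlate with a forgery are accused. Length $O(c^2\log(1/\beta))$ suffices under the *marking assumption*, which requires the forgery to agree with the coalition wherever its members agree. We use secret biases and correlation scores in the same way, but make no marking assumption.

**Log-Sobolev constant**: All logarithms are natural. Let $\pi$ have full support on a finite set with at least two points, and let $\pi_{\min}$ be its smallest mass. Write $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Diaconis and Saloff-Coste (1996, Theorem A.1) proved that
$$\Lambda(\pi):=\sup_{h\text{ nonconstant}}\frac{\mathrm{Ent}_\pi(h^2)}{\mathrm{Var}_\pi(h)}=\frac{\log(1/\pi_{\min}-1)}{1-2\pi_{\min}},$$
with value $2$ for a fair bit. In particular $\Lambda(\pi)\ge2$. Taking $h$ to be an indicator shows that $\Lambda(\pi)\ge\log(1/\pi_{\min})$.

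## 3 Model

The seller holds $X=(X_1,\dots,X_n)$, where the records $X_i\sim\pi_i$ are independent. There are $N$ buyer accounts.

**Queries**: A *withholding scheme* draws a secret key and a matrix $B\in\{0,1\}^{n\times N}$, independently of $X$. The *copy* of buyer $j$ contains $X_i$ if $B_{ij}=1$, and a blank otherwise. All of his queries are answered from his copy, by arbitrary mechanisms whose coins are independent of $X$, $B$ and the key. A mechanism that is $\epsilon$-differentially private on copies (Dwork et al. 2006) remains so as a function of $X$. We let adversaries see their entire copies, so our positive results hold whatever is actually sold.

**Buyers**: An *attack* by a coalition $S$ is a randomized function $A$ of the copies of its members, with arbitrary range. The seller observes $A$ but not $S$. A *tracer* takes $A$, $X$, $B$ and the key, and accuses a set of buyers. It is *$\beta$-sound* if, for every $S$, every attack by $S$ and every $j\notin S$, it accuses $j$ with probability at most $\beta$. The coalition *escapes* if none of its members is accused. We take $\beta\le1/2$ and write
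$$L=\log\frac1\beta,\qquad L_c=\log\frac{c(c+1)}\beta .$$

### 3.1 Measuring an attack

**Definition 1.** A *forecast* is a family of functions $f_a\ge0$, one for each possible output $a$, with $\mathbb Ef_a(X)\le1$. The *leak* of an attack is $\log f_A(X)$.

For example, consider any success criterion that each fixed output meets with probability at most $e^{-k}$. Then $e^k$ times its indicator is a forecast, and every successful attack leaks $k$ nats. For a known attack, the ratio of the posterior of $X$ to its prior is a forecast, and the expected leak is the mutual information $I(A;X)$.

**Definition 2.** A *harm function* $H(a,x)$ changes by at most $1$ when one record of $x$ changes, and satisfies $\mathbb EH(a,X)\le0$ for every fixed $a$.

Harm is thus measured relative to what can be done without the data, and $H\le n$. An example is the number of correct guesses of $n$ fair bits, minus $n/2$.

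### 3.2 Seller's withholding rule

Fix $\delta\in(0,1]$. The seller draws independent secret numbers $T_1,\dots,T_n\in(0,1)$ with survival function and density
$$G(t)=\Pr(T_i>t)=\Big(\frac{1-t}{1+t}\Big)^{\delta/2},\qquad \nu(t)=\frac{\delta\,G(t)}{1-t^2}.\tag{1}$$
Given these numbers, the $B_{ij}$ are independent and $\Pr(B_{ij}=1)=T_i^2$. A record is withheld from a buyer with probability $\mathbb E(1-T_i^2)=\delta\int_0^1G<\delta$. The rule depends only on $\delta$.

## 4 Analysis of Anonymous Attacks

Our main result is that rule (1) makes every large leak traceable.

**Theorem 1.** *For every $\zeta>0$ there is $K=K(\zeta)$ with the following property. Let the records be independent and finite-valued, let $\Lambda=\max_i\Lambda(\pi_i)$, and use rule (1). For every forecast there is a $\beta$-sound tracer such that, for every coalition of any size $c$, every attack by it, and every $\eta\in(0,1)$,*
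$$\Pr\Big[\text{the coalition escapes and }\log f_A(X)\ge(2+\zeta)\frac\Lambda\delta(c+K)\Big(cL_c+K\log\frac1\eta\Big)\Big]\le\eta .$$

*Proof Sketch.* We split the leak into one increment per record by the chain rule. The log-Sobolev inequality turns each increment into a bet that is unfavorable to anyone who has not seen the record. We then build scores whose sum over the coalition dominates a multiple of the total winnings, up to a supermartingale error. The exponential of an innocent buyer's score has mean at most one. ∎

The tracer knows neither the attack nor $c$. By Hoeffding's inequality, a forged copy that gets $51\%$ of $n$ fair bits right leaks $\Omega(n)$ nats. For constant $\delta$, the theorem therefore traces such copies once $n$ is a large multiple of $c^2L_c$, which is the familiar order of Tardos's code length. The same quantity limits the information in every other kind of output.

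The constant cannot be improved by any other way of withholding records.

**Theorem 2.** *Let the records be i.i.d. with finite-valued law $\pi$, and let $\zeta>0$. There are $\delta_0,c_0>0$, depending on $\pi$ and $\zeta$, such that the following holds whenever*
$$\delta\le\delta_0,\qquad c\ge c_0,\qquad L\ge c_0\,c\log c,\qquad n\ge c_0\,c^2L/\delta .$$
*There are a forecast and an attack by any $c$ buyers such that, for every withholding scheme and every $\beta$-sound tracer, with probability at least $1-\zeta$ either*

1. *some member is denied more than $\delta n$ records, or*
2. *the coalition escapes and leaks at least $(2-\zeta)\Lambda(\pi)c^2L/\delta$.*

*Proof Sketch.* The coalition publishes a list of individuals, tilted by a near-extremal function of the log-Sobolev inequality. The tilt is damped by roughly the square root of the weighted fraction of members who hold the record. A fixed-point argument chooses weights under which no member has much influence on the list. ∎

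Under rule (1), the first alternative has vanishing probability as $n\to\infty$. Also $L_c/L\to1$ in this regime as $c\to\infty$. Hence Theorems 1 and 2 match.

For pricing, the relevant quantity is harm. Here the alphabet plays no role.

**Theorem 3.** *There is an absolute constant $K_1$ with the following property. Let the records be independent with arbitrary ranges, and use rule (1). For every harm function there is a $\beta$-sound tracer such that, for every coalition of any size $c$, every attack by it, and every $\eta\in(0,1)$,*
$$\Pr\Big[\text{the coalition escapes and }H(A,X)\ge K_1c\sqrt{nL_c/\delta}\,\Big(1+\frac{\log(1/\eta)}{L_c}\Big)\Big]\le\eta .$$

One might hope to do better with added noise or synthetic data. To examine this, let $X$ be uniform on $\{\pm1\}^n$ and split the records into $d$ equal blocks. Let $Q_l$ be the sum over block $l$, scaled to have variance one. Rule (1) answers each $Q_l$ with mean squared error at most $\delta$. A *general release* gives each buyer $j$ a vector $Y_j\in\mathbb R^d$, where these vectors, $X$ and the key have an arbitrary joint law. Attacks use the members' vectors, and the tracer sees all vectors.

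**Theorem 4.** *There are absolute constants $\delta_1,\kappa,K_2>0$ with the following property. In the setting above, let $c\ge2$, $\delta\le\delta_1$, $\beta\le c^{-4}$ and $d\ge c^2L/\delta$. Any $c$ buyers have an attack such that, for every general release and every $\beta$-sound tracer, with probability at least $1-K_2/L$ either*

1. *some member has $\|Y_j-Q\|_2^2>\delta d$, or*
2. *the coalition escapes and correctly guesses at least $n/2+\kappa c\sqrt{nL/\delta}$ records.*

**Price of Adversary**: Up to a logarithm, the bound in Theorem 3 is linear in $c$, as is the cost of opening $c$ accounts. This lets prices replace identity checks.

We use the market of Naghizadeh and Sinha (2018). A contract $(p,\epsilon,s)$ specifies a price, a privacy level and a fine. Each honest buyer chooses his favorite contract or opts out. With probability $\gamma$ he suffers a breach, whose only effect is that he pays $s$. The *steady revenue* constraint requires $p$ to be at least a fraction $1-\phi$ of his expected payment, where $\phi\in(0,1]$. A fraction $\rho$ of the agents are adversarial.

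We strengthen the adversaries, of whom there are at most $N$. Each has his own list of identities, under which he opens accounts one at a time until he chooses to stop. He then makes one anonymous attack, and gains $H(A,X)$ at the seller's expense. Adversaries who collude count as one. The seller collects the fine from each account that her tracer accuses.

Let $R^*$ be the optimal revenue per buyer with no adversaries and no withholding. Let $R^*(\delta)$ be the same quantity under rule (1), and let $R_A^*$ be the optimal revenue per agent with adversaries. Then $PoAdv=(1-\rho)R^*/R_A^*$.

**Theorem 5.** *Let the records be independent and let $H$ be a harm function. Set $\beta=1/(2nN)$ and*
$$p_0=1+2K_1\sqrt{nL_N/\delta},\qquad \bar p=p_0+\frac{\gamma n+1}\phi .$$
*If $R^*(\delta)>\bar p$, there is a feasible menu under which no adversary has positive expected utility, and*
$$PoAdv\le\frac{R^*}{R^*(\delta)-\bar p}.$$

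*Proof.* Take a menu attaining $R^*(\delta)$. We may assume it has no fines, since expected fines can be moved into the prices. Delete the contracts priced below $\bar p$. In each remaining contract, lower the price by $\gamma n+1$ and set $s=n$. All prices are now at least $p_0$. Use the tracer of Theorem 3.

False accusations cost an honest buyer at most $N\beta n\le1$ in expectation, and this cost does not depend on his contract. All remaining contracts therefore become cheaper for him by the same amount in $[0,1]$. A type whose contract remains still chooses it, and the seller loses at most $\bar p$ per honest buyer. Steady revenue holds because $\gamma n+1\le\phi\bar p$.

An adversary who opens no account has expected gain at most zero. For one who opens accounts, apply Theorem 3 to his first $c$ identities with $\eta=e^{-L_c}$, and sum over $c$. Outside an event of probability $\beta$, either he pays the fine $n\ge H$, or he gains at most $p_0-1$ per account. His expected utility is thus at most $-1+\beta n<0$. The seller's payoff from an adversary is the negative of his utility, so $R_A^*\ge(1-\rho)(R^*(\delta)-\bar p)$. ∎

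For instance, suppose that $\gamma=0$, $\phi$ is fixed, $N$ is polynomial in $n$, $R^*=\Omega(n)$, and $R^*(\delta)\ge(1-O(\delta))R^*$. Choosing $\delta=(\log n/n)^{1/3}$ gives $PoAdv\le1+O((\log n/n)^{1/3})$ for every $\rho<1$.

## 5 Tracing Algorithm

In this section we give the algorithm behind Theorems 1 and 3. Fix $\zeta\in(0,1/2]$.

**Definition 3.** A *betting rule* is a sequence of functions $g_i(a;x_1,\dots,x_i)$, $i\le n$, such that $\zeta\le1-g_i\le1/\zeta$ and, for all $a$ and $x_{<i}$,
$$\mathbb E\Big[\frac1{1-g_i(a;x_{<i},X_i)}\Big]\le1 .$$

The log-Sobolev constant enters the upper bound only through the next lemma.

**Lemma 1.** *Let $r\ge0$ satisfy $\mathbb E_\pi r=1$, and let $\Lambda\ge\Lambda(\pi)$. Put $y=\log(\zeta+(1-\zeta)r)$ and $g=(1-\zeta)y/\Lambda$. Then*
$$\zeta\le1-g\le\frac1\zeta,\qquad \mathbb E_\pi\frac1{1-g}\le1,\qquad g\ge\frac{(1-\zeta)^2}\Lambda\log r .$$

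*Proof.* Since $\mathbb Ee^y=1$, we have $1-1/\zeta\le\log\zeta\le y\le\log(1/\pi_{\min})\le\Lambda$. This gives the first claim. The third follows from concavity of the logarithm.

For the second, let $h=1/(1-g)$. The variational formula for entropy gives $\mathbb E[yh^2]\le\mathrm{Ent}(h^2)\le\Lambda\mathrm{Var}(h)$. Hence $\mathbb E[gh^2]\le\mathrm{Var}(h)$, which rearranges to $(\mathbb Eh)^2\le\mathbb E[(1-g)h^2]=\mathbb Eh$. So $\mathbb Eh\le1$. ∎

**Algorithm 1: Trace**

*Input:* $A$, $X$, $T$, $B$, a constant $K$, and a betting rule $g^{(c)}$ for each $c\le N$.

For $c=1,\dots,N$:

1. Set $D=(1+2\zeta)(c+K)$.
2. For each record $i$, set
$$g_i=g_i^{(c)}(A;X_{\le i}),\qquad u_i=\frac{g_i}{1-(1-T_i)g_i},\qquad \tau_i=\frac{|g_i|}{\zeta^2D}.$$
3. For each buyer $j$, compute
$$Z_j^{(c)}=\sum_{i=1}^n\Big[\frac{u_i}D\cdot\frac{B_{ij}-T_i^2}{T_i}\,\mathbf 1\{T_i\ge\tau_i\}-\frac{(1+\zeta)u_i^2(1-T_i^2)}{2D^2}\Big].$$
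4. Accuse every $j$ with $Z_j^{(c)}\ge L_c$.

Note that $\zeta|g_i|\le|u_i|\le|g_i|/\zeta$. Given the bets, each score takes $O(n)$ operations. The bets are easy to compute for product forecasts and additive harms. In general they involve conditional expectations that may be hard to evaluate.

The analysis reduces to one record that is held by $m$ of the $c$ members.

**Lemma 2.** *The following holds if $K$ is large enough in terms of $\zeta$ alone. Let $c\ge1$, $0\le m\le c$ and $\ell(t)=t^{2m}(1-t^2)^{c-m}$. Let $T$ have density proportional to $\ell\nu$. Let $g$ be independent of $T$ with $\zeta\le1-g\le1/\zeta$, and if $m=0$ assume also that $\mathbb E[1/(1-g)]\le1$. Define $D,u,\tau$ as in Algorithm 1, put $W=(m-cT^2)/T$, and let*
$$\xi=\frac{uW}D\mathbf 1\{T\ge\tau\}-\frac{(1+\zeta)c\,u^2(1-T^2)}{2D^2}-\frac{\delta g}{2D}.$$
*Then $\mathbb Ee^{-\xi/K}\le1$.*

*Proof Sketch.* Integration by parts against (1) produces a term that pays for $\delta g/(2D)$. The equation $du/dT=-u^2$ produces a second term that pays for the quadratic penalty. A boundary term appears only when no member holds the record, and the betting condition makes its mean nonnegative. The remaining slack absorbs the cutoff and the fluctuations. ∎

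**Proposition 1.** *With $K$ as in Lemma 2, Algorithm 1 is $\beta$-sound. For every attack by a coalition of size $c$, with probability at least $1-\eta$, either a member is accused or*
$$\sum_ig_i^{(c)}(A;X_{\le i})<\frac{2(1+2\zeta)(c+K)}\delta\Big(cL_c+K\log\frac1\eta\Big).$$

*Proof.* Let $j\notin S$. Given $(A,X,T)$, the bits $B_{ij}$ are independent with means $T_i^2$. The first term $z$ of the $i$-th summand of $Z_j^{(c)}$ then has mean zero, variance at most $u_i^2(1-T_i^2)/D^2$, and $|z|\le\zeta$. In this range $e^z\le1+z+(1+\zeta)z^2/2$. Hence $\mathbb E\exp Z_j^{(c)}\le1$, and $j$ is accused with probability at most $\sum_ce^{-L_c}\le\beta$.

Next, condition on the coalition's copies and coins, which fixes $A$. Let $m_i=\sum_{j\in S}B_{ij}$. The pairs $(X_i,T_i)$ remain independent across $i$, and $T_i$ has the law in Lemma 2 with $m=m_i$. If $m_i\ge1$, then $X_i$ is fixed. If $m_i=0$, then $X_i\sim\pi_i$ independently of $T_i$.

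Lemma 2 therefore applies to record $i$ given all earlier pairs. Writing $\xi_i$ for the resulting variable, we get $\mathbb E\exp(-\sum_i\xi_i/K)\le1$. By Markov's inequality, with probability at least $1-\eta$,
$$\sum_{j\in S}Z_j^{(c)}-\frac\delta{2D}\sum_ig_i=\sum_i\xi_i>-K\log\frac1\eta .$$
If the coalition escapes, the first sum is less than $cL_c$. ∎

## 6 Numerical Example

Take $n=10^9$ fair bits, $\delta=0.1$, $\beta=10^{-9}$ and $c=13$.

**Independent withholding**: Suppose each record is withheld from each buyer independently, and the coalition publishes every record it holds. Any twelve members hold the entire database except with probability $n\delta^{12}=10^{-3}$. Removing one member thus changes the output with probability at most $10^{-3}$. So the coalition leaks all $10^9$ bits and escapes any $\beta$-sound tracer with probability above $0.98$.

**Withholding by rule (1)**: The leading term $2\Lambda c^2L_c/\delta$ of Theorem 1 is about $1.8\times10^5$ nats, or $2.5\times10^5$ bits, and does not grow with $n$. This figure indicates the scale only, since it omits the terms involving $K$, which we have not optimized.

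## 7 Related Work

Work on pricing private data (Li et al. 2014; Chen, Koutris, and Kumar 2019) treats multiple purchases as a problem of arbitrage. Naghizadeh and Sinha (2018) introduced adversarial buyers and post-hoc fines, and took attribution as given. We construct the attribution and bound its cost.

Our construction builds most directly on Tardos (2008). Our integration by parts is a weighted form of the fingerprinting lemma that grew out of his analysis (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015). Comparing an attack with the same attack by one fewer member also follows his lower bound. The attack in Theorem 4, which averages and adds noise, is adapted from Ergün, Kilian, and Kumar (1999). Moulin (2008) and Huang and Moulin (2012) study the capacity of fingerprinting when the forgery is a sequence that obeys a marking or distortion constraint. In contrast, we allow any output and let its information content replace that constraint.

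Papadimitriou and Garcia-Molina (2011) identify leakers by giving different records to different agents. Ji et al. (2021) combine database fingerprints with entry-level differential privacy. Both trace redistributed records. Wegerhoff et al. (2024) identify leakers from trained models using backdoor watermarks. Steinke, Nasr, and Jagielski (2023) randomize the inclusion of records to audit a single run of a mechanism. These works address particular kinds of output, and do not bound the information that a coalition can leak by other means.

Log-Sobolev inequalities are known to bound mutual information by Fisher information (Aras et al. 2019). Theorem 1 can be viewed as an operational counterpart, in which one test works against all attacks and controls the realized leak. Our forecasts and exponentiated scores are betting scores in the sense of Shafer (2021).

## 8 Conclusion

For independent records with known distributions, a seller can trace every sufficiently large leak by withholding a small fraction of the data. We found the asymptotically exact threshold for this method, and used the method to support fines against anonymous adversaries with many accounts. Attacks on a few individuals fall below the threshold, and attacks that are never observed cannot be traced, so differential privacy is still needed against both. Dependent records and efficient tracing for general forecasts remain open.

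## References

Aras, E.; Lee, K.-Y.; Pananjady, A.; and Courtade, T. 2019. A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors. In *ISIT*.

Boneh, D., and Shaw, J. 1998. Collusion-secure fingerprinting for digital data. *IEEE Trans. Information Theory* 44(5).

Bun, M.; Ullman, J.; and Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. In *STOC*.

Chen, L.; Koutris, P.; and Kumar, A. 2019. Towards model-based pricing for machine learning in a data marketplace. In *SIGMOD*.

Diaconis, P., and Saloff-Coste, L. 1996. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Applied Probability* 6(3).

Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; and Vadhan, S. 2015. Robust traceability from trace amounts. In *FOCS*.

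Ergün, F.; Kilian, J.; and Kumar, R. 1999. A note on the limits of collusion-resistant watermarks. In *EUROCRYPT*.

Huang, Y.-W., and Moulin, P. 2012. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. *IEEE Trans. Information Forensics and Security* 7(1).

Ji, T.; Ayday, E.; Yilmaz, E.; and Li, P. 2021. Privacy-preserving database fingerprinting. arXiv:2109.02768.

Li, C.; Li, D. Y.; Miklau, G.; and Suciu, D. 2014. A theory of pricing private data. *ACM Trans. Database Systems* 39(4).

Moulin, P. 2008. Universal fingerprinting: Capacity and random-coding exponents. arXiv:0801.3837.

Naghizadeh, P., and Sinha, A. 2018. Adversarial contract design for private data commercialization. arXiv:1810.07608.

Papadimitriou, P., and Garcia-Molina, H. 2011. Data leakage detection. *IEEE Trans. Knowledge and Data Engineering* 23(1).

Shafer, G. 2021. Testing by betting. *J. Royal Statistical Society A* 184(2).

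Steinke, T.; Nasr, M.; and Jagielski, M. 2023. Privacy auditing with one (1) training run. In *NeurIPS*.

Tardos, G. 2008. Optimal probabilistic fingerprint codes. *J. ACM* 55(2).

Wegerhoff, N.; Shapira, A.; Elovici, Y.; and Shabtai, A. 2024. DataDetective: Dataset watermarking for leaker identification in ML training. In *ECAI*.

## Appendix

### Lemma 2

*Proof.* Constants $C$ depend only on $\zeta$, and in particular not on $K$. Let $J=\int_0^1\ell\nu$ and $V=\mathbb E[g^2]\,\mathbb E[1-T^2]$. We use $c\le D$, $|g|\le1/\zeta$ and $\zeta|g|\le|u|\le|g|/\zeta$. Viewing $u$ and $W$ as functions of $t$, equation (1) gives
$$W\ell\nu=\frac\delta2G\ell',\qquad \mathbb E[1-T^2]=\frac\delta J\int_0^1G\ell .\tag{2}$$

**The mean without the cutoff:** We have $u'=-u^2$, $G'=-\nu$, $G(0)=1$ and $G(1)=0$. Integrating by parts,
$$\mathbb E[uW\mid g]=\frac\delta2\mathbb E[u\mid g]+\frac12\mathbb E[u^2(1-T^2)\mid g]-\frac{\delta\,u(0)\ell(0)}{2J}.$$
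If $m\ge1$, then $\ell(0)=0$. If $m=0$, then $\mathbb Eu(0)=\mathbb E[1/(1-g)]-1\le0$. Also $u\ge u(1)=g$. So without its indicator, $\xi$ would have mean at least
$$\frac1{2D}\Big(1-\frac{(1+\zeta)c}D\Big)\mathbb E[u^2(1-T^2)]\ge\frac{\zeta^3V}{4D}.$$

**The cost of the cutoff:** Let $t_0=1/(2\sqrt D)$. Since $\tau\le1/(\zeta^3D)$, we have $\tau\le t_0/2$ for large $K$. On $[0,t_0]$ we have $G\ge1/2$ and $(1-t^2)^{c-m}\ge3/4$. Therefore
$$\int_0^1G\ell\ge\frac38\cdot\frac{t_0^{2m+1}}{2m+1}.$$
If $m=0$, then $\int_0^\tau|\ell'|\le c\tau^2$. If $m\ge1$, then $\ell$ increases on $[0,t_0]$, so $\int_0^\tau|\ell'|\le\tau^{2m}\le\tau^2(t_0/2)^{2m-2}$. In both cases
$$\int_0^\tau|\ell'|\le C\tau^2D^{3/2}\int_0^1G\ell\le\frac{Cg^2}{\sqrt D}\int_0^1G\ell .$$
By (2), $\mathbb E[|uW|\mathbf 1\{T<\tau\}]\le CV/\sqrt D$. For large $K$ we conclude that
$$\mathbb E\xi\ge\frac{\zeta^3V}{8D}.\tag{3}$$

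**The second moment:** Let $b=c-m+\delta/2$ and $R=c+(1+\delta)/2\le c+1$. Since $G(t)=(1-t^2)^{\delta/2}(1+t)^{-\delta}$, the density of $T^2$ is within a factor $2$ of the $\mathrm{Beta}(m+\frac12,b)$ density. Under that Beta law, $1-T^2$ has mean $b/R$. For $m\ge1$, the mean of $W^2$ under it is
$$(c-m)^2+b\Big(\frac{m^2}{m-1/2}-\frac{c^2}R\Big)\le(c-m)^2+b(m-c+2)\le2b .$$
For $m=0$ it is $c^2/(2R)\le2b$. Under the true law we therefore have $\mathbb EW^2\le4b$ and $\mathbb E[1-T^2]\ge b/(4c)$. Moreover $\delta^2\le2b$. Since
$$\xi^2\le\frac{Cg^2}{D^2}\big(W^2+(1-T^2)+\delta^2\big),\tag{4}$$
it follows that $\mathbb E\xi^2\le CV/D$.

**The exponential moment:** We claim that
$$\mathbb E[\xi^2e^{|\xi|/2}]\le CV/D.\tag{5}$$
Let $t_1=\sqrt{m/(4c)}\le1/2$. If $T\ge t_1$, then $|W|\le3c$. So $|\xi|\le C$ unless $\tau\le T<t_1$, and by the previous step only this range needs attention. It is empty if $m=0$.

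Fix $m\ge1$ and $g$, and let $T=t$ lie in this range. Then $0\le W\le m/t$, and we have four estimates.

- By (4), $\xi^2\le Cg^2m^2/(D^2t^2)$.
- We have $|\xi|/2\le C+\tau m/(4t)$. Also $\tau/t\le\tau/t_1+\log(t_1/t)$ because $t\ge\tau$, and $\tau m/t_1\le2\tau c\le C$. So $e^{|\xi|/2}\le C(t_1/t)^{m/4}$.
- On $(0,t_1]$ we have $\ell'/\ell\ge3m/(2t)$, so $\ell(t)\le\ell(t_1)(t/t_1)^{3m/2}$.
- Since $t\le1/2$, we have $\nu(t)\le4\delta/3$.

The contribution of this range to (5), given $g$, is thus at most
$$\frac{Cg^2\delta\,\ell(t_1)}{D^2J}\int_0^{t_1}\frac{m^2}{t^2}\Big(\frac t{t_1}\Big)^{5m/4}dt .$$
The integral is at most $4m/t_1=16ct_1$. On $[t_1,3t_1/2]$, the function $\ell$ is increasing and $G\ge7^{-1/2}$. By (2), $\delta t_1\ell(t_1)/J\le C\,\mathbb E[1-T^2]$. The contribution is therefore at most $Cg^2\mathbb E[1-T^2]/D$, which proves (5).

Finally, for $K\ge2$, Taylor's theorem with (3) and (5) gives
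$$\mathbb Ee^{-\xi/K}\le1-\frac{\zeta^3V}{8KD}+\frac{CV}{K^2D}.$$
This is at most $1$ when $K$ is large. ∎

### Theorem 1

*Proof.* Choose $\zeta'\in(0,1/2]$ with $2(1+2\zeta')/(1-\zeta')^2\le2+\zeta$, and apply Section 5 with $\zeta'$.

For each $a$, let $F_i=\mathbb E[f_a(X)\mid X_{\le i}]$. Let $r_i=F_i/F_{i-1}$, with $r_i=1$ if $F_{i-1}=0$. Given $X_{<i}$, the function $r_i$ has mean one under $\pi_i$. Lemma 1 converts these functions into a betting rule, which we use for every $c$. Whenever $f_a(X)>0$, the product of the $r_i$ is $f_a(X)/F_0\ge f_a(X)$. Hence
$$\sum_ig_i\ge\frac{(1-\zeta')^2}\Lambda\log f_a(X).$$
The theorem follows from Proposition 1. ∎

### Theorem 2

*Proof.* Fix $\iota\in(0,1/10)$. Implied constants depend only on $\pi$ and $\iota$, and $o(1)$ denotes a quantity that tends to zero uniformly as $c_0\to\infty$.

Replacing $h$ by $|h|$ does not increase its variance. So by continuity there is a positive nonconstant $h$ with $\mathbb Eh^2=1$ and $\mathrm{Ent}(h^2)\ge(1-\iota)\Lambda(\pi)\mathrm{Var}(h)$. Let $\bar h=\mathbb Eh$. The outputs are sets $a\subseteq\{1,\dots,n\}$, and the forecast is $f_a(x)=\prod_{i\in a}h(x_i)^2$. Call $B$ *good* if no member of $S$ is denied more than $\delta n$ records. If $B$ is not good, the coalition outputs the empty set.

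**Balancing the members:** Let $B$ be good. For a probability vector $w$ on $S$, put
$$P_i=\sum_{j\in S}w_jB_{ij},\qquad I_j(w)=\iota\delta n+\sum_i\frac{(B_{ij}-P_i)^2}{P_i+\iota^2}.$$
We have $\sum_i(1-P_i)\le\delta n$ and $(B_{ij}-P_i)^2\le(1-B_{ij})+(1-P_i)$, so $I_j=\Theta(\delta n)$. Since $\sum_jw_j(B_{ij}-P_i)^2=P_i(1-P_i)$, we also have $\sum_jw_jI_j\le(1+\iota)\delta n$.

By Brouwer's theorem, some $w$ satisfies $w_j\propto I_j(w)^{-1/2}$. For this vector, $w_j=\Theta(1/c)$, and $w_j^2I_j$ does not depend on $j$. As $\sum_j1/w_j\ge c^2$, the common value is at most $(1+\iota)\delta n/c^2$.

Round $w$ to the set $\mathcal W$ of probability vectors whose entries are positive multiples of $c^{-3}$. This changes each $w_j$, $P_i$ and $1-P_i$ by a factor $1+O(c^{-2})$. Thus $|\mathcal W|\le c^{3c}$ and
$$w_j^2I_j\le(1+\iota+o(1))\,\delta n/c^2\quad\text{for all }j\in S.\tag{6}$$

**The attack:** Define
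$$\psi(z)=\frac{\sqrt{z+\iota^2}-\iota}{\sqrt{1+\iota^2}-\iota},\qquad h_i=\bar h+(h(X_i)-\bar h)\,\psi(P_i),\qquad M=\frac{2(1-5\iota)c^2L}{\delta\,\mathrm{Var}(h)}.$$
Then $M/n=o(1)$ and $1/M=o(1)$. The coalition puts each $i$ in $A$ independently with probability $(M/n)h_i^2$. It can compute $h_i$, because $\psi(P_i)=0$ when no member holds record $i$.

**The leak:** The function $\psi$ is concave with $\psi(0)=0$ and $\psi(1)=1$, so $|h_i-h(X_i)|=O(1-P_i)$. Given a good $B$, the leak is a sum of independent terms. Its mean is at least $M(\mathrm{Ent}(h^2)-O(\delta))$, and its variance is $O(M)$. For small $\delta_0$, Chebyshev's inequality shows that with probability $1-o(1)$ it is at least
$$(1-\iota)M\,\mathrm{Ent}(h^2)\ge2(1-7\iota)\Lambda(\pi)c^2L/\delta .$$

**Escape:** Fix $j\in S$. For $v\in\mathcal W$, let $A_v$ be the same attack with $P_i$ replaced by $P_i'=\sum_{k\ne j}v_kB_{ik}/(1-v_j)$, run whether or not $B$ is good. This is an attack by $S\setminus\{j\}$. It leads to the accusation of $j$ with probability at most $\beta$.

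Condition on the key and a good $B$, and take $v=w$. We have
$$P_i-P_i'=\frac{w_j(B_{ij}-P_i)}{1-w_j}=O(1/c),\qquad \psi'(z)^2\le\frac1{4(1-\iota)^2(z+\iota^2)}.$$
By the mean value theorem and (6),
$$\Delta:=\sum_i\big(\psi(P_i)-\psi(P_i')\big)^2\le\frac{(1+\iota+o(1))\,\delta n}{4(1-\iota)^2c^2}.$$

Consider Bernoulli laws with means $q,q'=o(1)$, where $q/q'=1+o(1)$. By Taylor's theorem, the $(1+\iota)$-th moment of their likelihood ratio under the second law is
$$1+(2+o(1))\,\iota(1+\iota)\big(\sqrt q-\sqrt{q'}\big)^2.$$
Let $\mathcal L$ be the likelihood ratio of $(X,A)$ to $(X,A_w)$. Both laws are products over the records. Under the second,
$$\log\mathbb E\mathcal L^{1+\iota}\le(2+o(1))\,\iota(1+\iota)\frac Mn\mathrm{Var}(h)\,\Delta\le\iota(1-\iota/2)L,$$
where we used $(1+\iota)^2(1-5\iota)/(1-\iota)^2\le1-\iota$.

Let $\alpha_v$ be the conditional probability that $A_v$ leads to the accusation of $j$. By Hölder's inequality, the conditional probability that $A$ does so is at most
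$$\Big(e^{(1-\iota/2)L}\sum_{v\in\mathcal W}\alpha_v\Big)^{\iota/(1+\iota)}.$$
Each $\alpha_v$ has expectation at most $\beta=e^{-L}$. By Jensen's inequality,
$$\Pr[B\text{ is good and }j\text{ is accused}]\le\big(c^{3c}e^{-\iota L/2}\big)^{\iota/(1+\iota)}=o(1/c),$$
since $L\ge c_0\,c\log c$. Summing over $j\in S$ and taking $\iota\le\zeta/14$ completes the proof. ∎

### Theorem 3

*Proof.* For fixed $a$, let
$$d_i=\mathbb E[H(a,X)\mid X_{\le i}]-\mathbb E[H(a,X)\mid X_{<i}].$$
Then $|d_i|\le1$ and $\sum_id_i\ge H(a,X)$. For each $c$, put $\lambda=c\sqrt{L_c/(\delta n)}$. If $\lambda>1/2$, then $H\le n<2\lambda n$, so the claim is trivial and we use zero bets.

Otherwise let $g_i^{(c)}=\lambda d_i/(1+\lambda d_i)$. Since $1/(1-g_i^{(c)})=1+\lambda d_i$, this is a betting rule with $\zeta=1/2$. Also $g_i^{(c)}\ge\lambda d_i-2\lambda^2$. By Proposition 1, outside an event of probability $\eta$, escape implies
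$$\lambda H(A,X)-2\lambda^2n<\frac{Cc^2}\delta\Big(L_c+\log\frac1\eta\Big)=C\lambda^2n\Big(1+\frac{\log(1/\eta)}{L_c}\Big)$$
for an absolute constant $C$. Divide by $\lambda$, note that $\lambda n=c\sqrt{nL_c/\delta}$, and take $K_1=C+2$. ∎

### Theorem 4

*Proof.* Let $\sigma^2=16\delta d/(c^2L)\ge16$, and let $\bar Y$ be the average of the members' vectors. The coalition draws $U\sim\mathcal N(\bar Y,\sigma^2I_d)$, and guesses $\mathrm{sign}(U_l)$ for every record in block $l$. Let $\mathcal G$ be the event that $\|Y_j-Q\|^2\le\delta d$ for every member $j$.

**Escape:** On $\mathcal G$, leaving member $j$ out of the average moves it by at most $2\sqrt{\delta d}/c$. The likelihood ratio of the two Gaussian laws then has second moment at most $\exp(4\delta d/(c^2\sigma^2))=e^{L/4}$. By soundness and the Cauchy–Schwarz inequality,
$$\Pr[\mathcal G\text{ and }j\text{ is accused}]\le(\beta e^{L/4})^{1/2}=\beta^{3/8}.$$
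The sum over members is at most $c\beta^{3/8}\le\beta^{1/8}=O(1/L)$.

**The harm:** The number of correct guesses minus $n/2$ is
$$H=\tfrac12\sqrt{n/d}\,\sum_lQ_l\,\mathrm{sign}(U_l).$$
Let $\chi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then $\chi$ is odd, $1$-Lipschitz, and concave on $[0,\infty)$.

The $Q_l$ are independent with $\mathbb EQ_l^2=1$ and $\mathbb EQ_l^4\le3$. By the Paley–Zygmund inequality, $\mathbb E[Q_l\chi(Q_l)]\ge\kappa_0$ for an absolute constant $\kappa_0\in(0,1)$. By Chebyshev's inequality, with probability $1-O(1/d)$ we have $\|Q\|^2\le2d$ and $\sum_lQ_l\chi(Q_l)\ge\kappa_0d/2$.

Condition on values of $X$ and the $Y_j$ for which these two bounds and $\mathcal G$ hold. With $\delta_1=\kappa_0^2/32$,
$$\sum_lQ_l\,\chi(\bar Y_l/\sigma)\ge\frac1\sigma\Big(\sum_lQ_l\chi(Q_l)-\|Q\|\,\|\bar Y-Q\|\Big)\ge\frac{\kappa_0d}{4\sigma}.$$
So $H$ has conditional mean at least $(\kappa_0/32)\,c\sqrt{nL/\delta}$ and conditional variance at most $n/2$. It is at least half of this lower bound except with probability $O(\delta/(c^2L))$. All the failure probabilities are $O(1/L)$, which proves the theorem with $\kappa=\kappa_0/64$. ∎
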